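# Margins alone certify depolarised quantum classifiers against adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depolarisation noise can be used to certify that a quantum classifier keeps its prediction under every small perturbation of its input. This theorem of Du, Hsieh, Liu, Tao and Liu was proved through quantum differential privacy, as were its later extensions. Is privacy needed? We show that it is not, and prove the theorem in two lines, with its original constant and for any number of classes. In the first line the noise parameter cancels out of the hypothesis, leaving a gap between the noiseless scores of more than twice the size of the attack. The second line is the familiar observation that such a gap cannot be closed, which we read off from the definition of the trace distance. The same reasoning also gives the best possible constant in the certificate.

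## I. Introduction

A classifier that is accurate on ordinary data can often be misled by a small, deliberately chosen change to its input [1], and quantum classifiers share this weakness [2]. One therefore wants a certificate: a test on the scores of a single input which, once passed, rules out every attack up to a given size. In classical learning, Lecuyer et al. [3] obtained certificates by injecting noise until the classifier becomes differentially private, meaning that a small change of input alters each output probability by at most a small factor.

Du, Hsieh, Liu, Tao and Liu [4] brought this idea to quantum circuits. Their main theorem certifies a depolarised classifier whenever the ratio of its two largest scores exceeds a threshold that is independent of the gates. The proof rests on the privacy of the depolarisation channel, due to Zhou and Ying [5]. The route through privacy has since been followed for random rotations [6], for other notions of neighbouring inputs [7] and for a general family of channels [8].

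A second kind of certificate makes no use of noise. It asks that the *difference* of the two largest scores, called the margin, exceed twice the size of the attack. This is Lemma 2 of Weber et al. [9], found independently by Guan, Fang and Ying [10], and it parallels classical bounds based on Lipschitz constants [11]. Weber et al. treat the two certificates as separate results and compare them numerically for a single qubit. Could the first simply be a consequence of the second?

We show that it is, for every dimension, noise level and number of classes. The implication takes one line and removes differential privacy from the proof. The margin bound is not ours, but we prove it in one further line, so that nothing beyond the diagonalisation of a Hermitian matrix is taken on trust.

We first describe the classifier and the noise. We then prove the theorem, draw some consequences, and compare the argument with earlier ones.

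## II. Background

We use the setting and notation of [4].

### A. Classification task

A $K$-multiclass quantum classifier, $K\ge2$, appends an ancilla $|a\rangle$ to its input $\sigma$ and applies a unitary $U=U_l\cdots U_1$ on a $D$-dimensional space. It then measures a POVM $\{\Pi_k\}_{k=0}^{K-1}$ on a subsystem of dimension $D_{meas}\ge K$.

**Definition 1** (Scores and label). The score of class $k$ is
$$
y_k(\sigma)=\mathrm{Tr}\big[(\Pi_k\otimes \mathbb I)\,U(\sigma\otimes|a\rangle\langle a|)U^\dagger\big]. \tag{1}
$$
The input has label $C$, written $C=\arg\max_k y_k(\sigma)$, if $y_C(\sigma)>y_k(\sigma)$ for all $k\neq C$.

Each $y_k$ is linear and takes values in $[0,1]$ on states.

### B. Adversarial examples

An adversary replaces $\sigma$ by a nearby state $\rho$ in the hope of changing the label. The size of the attack is measured as follows.

**Definition 2** (Trace distance). Diagonalise $\rho-\sigma=\sum_j\lambda_j\psi_j$, where the $\psi_j$ are orthogonal pure states, written as density matrices. Then
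$$
\tau(\sigma,\rho)=\tfrac12\mathrm{Tr}|\rho-\sigma|=\tfrac12\sum_j|\lambda_j|. \tag{2}
$$

### C. Depolarisation noise

In the noisy circuit, each $U_i$ is followed by a channel that replaces the state by $\mathbb I/D$ with probability $p_i$. Let $p=1-\prod_i(1-p_i)$ be the probability of at least one replacement. As in [4], we take $0<p<1$. Later gates and channels all fix $\mathbb I/D$, so the noisy scores are
$$
\tilde y_k(\sigma)=p\,\frac{\mathrm{Tr}\,\Pi_k}{D_{meas}}+(1-p)\,y_k(\sigma). \tag{3}
$$
Du et al., extending the binary case of LaRose and Coyle [12], work with the formula
$$
\tilde y_k(\sigma)=\frac pK+(1-p)\,y_k(\sigma), \tag{4}
$$
which is their Eq. (10). By Eq. (3), it holds exactly when all the $\Pi_k$ have the same trace. We call such a measurement *balanced*. Balance is thus part of the setting of their theorem. In Section III B we show that the theorem is false without it, and that the conclusion about the noisy label still holds for every POVM.

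## III. Proving robustness of quantum classifiers by cancelling the noise

The following is Theorem 1 of [4].

**Theorem 1** (Infinite sampling case). *Consider a noisy classifier with scores given by Eq. (4). Let $\tau_D\geq0$ and suppose that*
$$
\tilde y_C(\sigma)>e^{2\epsilon}\max_{k\ne C}\tilde y_k(\sigma),\qquad \epsilon=\ln\Big(1+D_{meas}\frac{(1-p)\tau_D}{p}\Big). \tag{5}
$$
*Then $C=\arg\max_k\tilde y_k(\rho)=\arg\max_k y_k(\rho)$ for every state $\rho$ with $\tau(\sigma,\rho)\le\tau_D$, including $\rho=\sigma$.*

*Proof of Theorem 1.* Fix $k\ne C$ and let $\xi=y_C-y_k$, which is linear and satisfies $|\xi|\le1$ on states. By Eqs. (4) and (5),
$$
(1-p)\,\xi(\sigma)=\tilde y_C(\sigma)-\tilde y_k(\sigma)>(e^{2\epsilon}-1)\frac pK\ge 2(1-p)\tau_D. \tag{6}
$$
The first inequality uses $\tilde y_k(\sigma)\ge p/K$. The second uses $(1+x)^2-1\ge2x$ and $D_{meas}\ge K$. Cancelling $1-p$ and diagonalising $\rho-\sigma$ as in Definition 2, we find
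$$
\xi(\rho)=\xi(\sigma)+\sum_j\lambda_j\,\xi(\psi_j)>2\tau_D-\sum_j|\lambda_j|\ge0. \tag{7}
$$
Hence $y_C(\rho)-y_k(\rho)=\xi(\rho)$ and $\tilde y_C(\rho)-\tilde y_k(\rho)=(1-p)\xi(\rho)$ are both positive. $\square$

This is the entire proof. The remaining results are consequences and extensions, and Theorem 1 depends on none of them.

In practice each $\tilde y_k(\sigma)$ is estimated by the frequency $\tilde y^{(N)}_k(\sigma)$ of outcome $k$ in $N$ independent runs. The certificate carries over by the method of [4].

**Theorem 2** (Finite sampling case). *In the setting of Theorem 1, fix $C$ and $\zeta>0$ before sampling, and replace Eq. (5) by the test*
$$
\tilde y^{(N)}_C(\sigma)-\zeta>e^{2\epsilon}\max_{k\ne C}\big(\tilde y_k^{(N)}(\sigma)+\zeta\big).
$$
*The probability that the test is passed while the conclusion of Theorem 1 fails is at most $2\exp(-2N\zeta^2)$.*

*Proof of Theorem 2.* We apply Hoeffding's inequality to class $C$ and to its strongest rival. See Appendix A. $\square$

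Since $e^{2\epsilon}$ entered Eq. (6) only through a lower bound, we can ask how far it may be reduced. For any POVM, Eq. (3) shows that $\tilde y_C-\tilde y_k$ differs from $(1-p)\xi$ by a constant. The expansion in Eq. (7) therefore gives, whenever $\tau(\sigma,\rho)\le\tau_D$,
$$
\tilde y_C(\rho)-\tilde y_k(\rho)\ge\tilde y_C(\sigma)-\tilde y_k(\sigma)-\eta,\qquad \eta\equiv2(1-p)\tau_D. \tag{8}
$$

**Proposition 1** (Optimal threshold). *Let $0\le\tau_D\le1/2$ and*
$$
B^*=1+\frac{K\eta}{1-\eta}.
$$
*For any POVM, if $\tilde y_C(\sigma)>B^*\max_{k\ne C}\tilde y_k(\sigma)$, then $C=\arg\max_k\tilde y_k(\rho)$ whenever $\tau(\sigma,\rho)\le\tau_D$. Moreover $B^*\le e^{2\epsilon}$, and no smaller threshold depending only on $K$, $p$ and $\tau_D$ suffices, even for balanced measurements.*

*Proof of Proposition 1.* Because the scores sum to one, a ratio above $B^*$ forces a margin above $\eta$. See Appendix B. $\square$

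The restriction on $\tau_D$ excludes no case of Theorem 1, where Eq. (6) gives $2\tau_D<\xi(\sigma)\le1$. We now turn to the two models studied in [4].

### A. Quantum neural network

Here one qubit is measured in a fixed basis, so $K=D_{meas}=2$ and the measurement is balanced. The optimal threshold is $B^*=(1+\eta)/(1-\eta)$. For $C=0$, exceeding it is equivalent to
$$
\tau_D<y_0(\sigma)-\tfrac12 ,
$$
in which $p$ does not appear. For example, a test state in [4] has $\tilde y_0(\sigma)=0.5446$ at $p=1/2$. Eq. (5) certifies it up to $\tau_D\approx0.047$, and Proposition 1 up to $\tau_D\approx0.089$.

### B. Quantum kernel classifier

Here $\Pi_0=(|0\rangle\langle0|)^{\otimes n}$ and $\Pi_1=\mathbb I-\Pi_0$. This measurement is not balanced for $n\ge2$, so Eq. (3) must be used in place of Eq. (4).

The conclusion about the noiseless label can then fail. Take $n=2$, no ancilla, $U=\mathbb I$, $\sigma=\Pi_0$, $p=4/5$ and $\tau_D=1/5$. Then $\tilde y_0(\sigma)=2/5$, $\tilde y_1(\sigma)=3/5$ and $e^{2\epsilon}=36/25<3/2$. Thus Eq. (5) holds with $C=1$, although $y_0(\sigma)=1$.

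The conclusion about the noisy label survives with the same proof. Any nonzero projector has trace at least one, so $\tilde y_k(\sigma)\ge p/D_{meas}$. With this in place of $p/K$, the two inequalities in Eq. (6) still give $\tilde y_C(\sigma)-\tilde y_k(\sigma)>\eta$, and Eq. (8) finishes the argument. For completeness we also cover arbitrary measurements.

**Proposition 2** (Arbitrary measurements). *For any POVM and any $\tau_D\ge0$, Eq. (5) implies $C=\arg\max_k\tilde y_k(\rho)$ whenever $\tau(\sigma,\rho)\le\tau_D$.*

*Proof of Proposition 2.* We replace $\xi$ by the weighted margin $y_C-e^\epsilon y_k$. See Appendix C. $\square$

## IV. Advantages of the proof

Eq. (6) contains everything about the noise and does not involve $\rho$. Eq. (7) contains everything about the adversary and does not involve $p$. This separation accounts for the saving over earlier arguments, which follow the perturbed state through the noisy circuit.

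### A. Comparison to the simplest known proof

The shortest earlier proof we know is that of Winderl, Franco and Lorenz [8, Theorems 1 and 2], which streamlines the argument of [4] and is stated for the noisy label of a binary classifier. Starting from the formula for the noisy scores, this route to Theorem 1 takes five steps:

1. Carry the attack through the circuit, using the contractivity of the trace distance.
2. Bound the change of a measurement probability by the trace distance.
3. Divide by a lower bound on that probability to obtain differential privacy.
4. Apply privacy twice, in opposite directions, to the leading class and to its rival.
5. Transfer the result to the noiseless label, which is Lemma 1 of [4].

Eq. (7) replaces steps 1 and 2. Because we diagonalise the perturbation at the input, we need no property of the trace distance beyond its definition, and the ancilla, gates and measured subsystem play no part. Eq. (6) replaces steps 3 to 5. It uses a lower bound on one score at one state, and it speaks directly about the noiseless margin, so both conclusions arrive together.

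The closest work in method is that of Weber et al. [9]. They derive the margin bound from Hölder duality and adapt it to depolarised inputs, as an alternative to the certificate of [4]. Our Eq. (7) is a direct proof of their bound. What we add is Eq. (6), which makes the theorem of [4] a special case of it. We are not aware of this deduction in the literature.

## V. Discussion

The robustness theorem for depolarised quantum classifiers follows from linearity and the inequality $(1+x)^2\ge1+2x$. The proof also shows what the certificate detects. With a balanced measurement, any input that passes the test at radius $\tau_D$ already had a margin above $2\tau_D$ before noise was added. The bound is independent of the gates because every quantum circuit has scores that are linear in the input state and lie in $[0,1]$.

The privacy supplied by depolarisation remains a guarantee in its own right, and our argument neither uses nor replaces it. To enlarge the true robustness radius, however, noise must move the decision boundary, as it can for the kernel classifier. It would be interesting to know when such a shift improves robustness without reducing accuracy.

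## References

[1] C. Szegedy et al., *Intriguing properties of neural networks*, arXiv:1312.6199.

[2] S. Lu, L.-M. Duan and D.-L. Deng, *Quantum adversarial machine learning*, arXiv:2001.00030.

[3] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana, *Certified robustness to adversarial examples with differential privacy*, IEEE Symposium on Security and Privacy (2019).

[4] Y. Du, M.-H. Hsieh, T. Liu, D. Tao and N. Liu, *Quantum noise protects quantum classifiers against adversaries*, Phys. Rev. Research **3**, 023153 (2021). Numbering follows arXiv:2003.09416 (March 2020).

[5] L. Zhou and M. Ying, *Differential privacy in quantum computation*, IEEE Computer Security Foundations Symposium (2017).

[6] J.-C. Huang et al., *Certified robustness of quantum classifiers against adversarial examples through quantum noise*, arXiv:2211.00887.

[7] A. Angrisani, M. Doosti and E. Kashefi, *A unifying framework for differentially private quantum algorithms*, arXiv:2307.04733.

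[8] D. Winderl, N. Franco and J. M. Lorenz, *Constructing optimal noise channels for enhanced robustness in quantum machine learning*, arXiv:2404.16417.

[9] M. Weber, N. Liu, B. Li, C. Zhang and Z. Zhao, *Optimal provable robustness of quantum classification via quantum hypothesis testing*, npj Quantum Information **7**, 76 (2021); arXiv:2009.10064.

[10] J. Guan, W. Fang and M. Ying, *Robustness verification of quantum classifiers*, arXiv:2008.07230. For the attribution of the trace-distance bound, see [9]; the current version works with fidelity.

[11] Y. Tsuzuku, I. Sato and M. Sugiyama, *Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks*, NeurIPS (2018).

[12] R. LaRose and B. Coyle, *Robust data encodings for quantum classifiers*, Phys. Rev. A **102**, 032420 (2020).

[13] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58**, 13 (1963).

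## Appendix A: Proof of Theorem 2

Let $\bar Z$ be the average of $N$ independent $[0,1]$-valued random variables of mean $\mu$. Hoeffding's inequality [13] states that each of the events $\bar Z\ge\mu+\zeta$ and $\bar Z\le\mu-\zeta$ has probability at most $\exp(-2N\zeta^2)$.

Choose $k^*\ne C$ to maximise $\tilde y_{k^*}(\sigma)$. This choice does not depend on the samples. Outside an event of probability at most $2\exp(-2N\zeta^2)$, we have both
$$
\tilde y_C(\sigma)\ge\tilde y_C^{(N)}(\sigma)-\zeta\qquad\text{and}\qquad \tilde y_{k^*}(\sigma)\le\tilde y_{k^*}^{(N)}(\sigma)+\zeta .
$$
If the test is also passed, then $\tilde y_C(\sigma)>e^{2\epsilon}\tilde y_{k^*}(\sigma)$. This is Eq. (5), so Theorem 1 applies. $\square$

## Appendix B: Proof of Proposition 1

Since $\tau_D\le1/2$, we have $1-\eta\ge p>0$, and hence
$$
B^*\le1+\frac{2K(1-p)\tau_D}{p}\le e^{2\epsilon}.
$$

Put $m=\max_{k\ne C}\tilde y_k(\sigma)$ and $g=\tilde y_C(\sigma)-m$. The scores sum to one, so $1\le g+Km$. The hypothesis $g>(B^*-1)m$ then gives
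$$
(1-\eta)\,g>\eta Km\ge\eta\,(1-g).
$$
Thus $g>\eta$, and Eq. (8) shows that $\rho$ has noisy label $C$.

For optimality, take $D=D_{meas}=K$, no ancilla, $U=\mathbb I$ and $\Pi_k=|k\rangle\langle k|$. The states
$$
\sigma=(1-2\tau_D)\frac{\mathbb I}{K}+2\tau_D\,\Pi_0,\qquad \rho=(1-2\tau_D)\frac{\mathbb I}{K}+\tau_D(\Pi_0+\Pi_1)
$$
are at trace distance $\tau_D$. At $\sigma$, class $0$ has noisy score $(1-\eta)/K+\eta$ and every other class has noisy score $(1-\eta)/K$. The ratio is exactly $B^*$, so $\sigma$ passes any smaller threshold. Yet classes $0$ and $1$ are tied at $\rho$. $\square$

## Appendix C: Proof of Proposition 2

Fix $k\ne C$ and write $t_i=\mathrm{Tr}\,\Pi_i$. Since $0\le\Pi_i\le t_i\mathbb I$, the linear function $f=y_C-e^\epsilon y_k$ takes values in $[-e^\epsilon t_k,\,t_C]$ on states. The operator $\rho-\sigma$ is traceless, so its positive eigenvalues sum to $\tau(\sigma,\rho)$ and its negative eigenvalues sum to $-\tau(\sigma,\rho)$. Therefore
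$$
f(\sigma)-f(\rho)=-\sum_j\lambda_jf(\psi_j)\le\tau_D\,(t_C+e^\epsilon t_k). \tag{C1}
$$
By the definition of $\epsilon$ and Eq. (3), for every class $i$ and state $\omega$,
$$
(1-p)\tau_D\,t_i=(e^\epsilon-1)\frac{p\,t_i}{D_{meas}}\le(e^\epsilon-1)\,\tilde y_i(\omega). \tag{C2}
$$
Multiply Eq. (C1) by $1-p$, and use Eq. (C2) with $(i,\omega)=(C,\rho)$ and $(k,\sigma)$. This gives
$$
\tilde y_C(\sigma)-e^\epsilon\tilde y_k(\sigma)-\tilde y_C(\rho)+e^\epsilon\tilde y_k(\rho)\le(e^\epsilon-1)\big(\tilde y_C(\rho)+e^\epsilon\tilde y_k(\sigma)\big),
$$
which rearranges to
$$
e^\epsilon\big(\tilde y_C(\rho)-\tilde y_k(\rho)\big)\ge\tilde y_C(\sigma)-e^{2\epsilon}\tilde y_k(\sigma).
$$
The right-hand side is positive by Eq. (5). $\square$

Unlike the proof of Theorem 1, this last calculation amounts to a weighted sum of the two privacy inequalities used in [4], which go back to [5].
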